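# Patience and the risk attitude of Q-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly chooses between a sure reward and a lottery with the same mean. Haupt and Narayanan showed that ε-Greedy ends up taking the sure reward. We ask whether this survives when the learner values the future, so that sample averaging becomes Q-learning with discount factor $\gamma$. The discount factor is irrelevant to the decision problem, but it decides the risk attitude. With unbiased or optimistic initial values, Q-learning is fully risk-averse for $\gamma<1/2$. For $\gamma>1/2$, the lottery keeps a positive share of all choices, and this share can be arbitrarily close to one. At $\gamma=1/2$, one arm takes almost all choices. For exploration rate $t^{-\alpha}$, that arm is the lottery with limiting probability $\frac2\pi\arcsin\sqrt{1-\alpha}$, for every lottery of finite variance.

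## 1 Introduction

An algorithm that learns from its own choices can acquire preferences that nobody gave it. Haupt and Narayanan (2022) exhibit one: offered a sure payoff of 0 or a fair bet on $\pm1$, ε-Greedy takes the sure payoff with probability tending to one. After bad luck the bet is rarely tried, so its low estimate is rarely corrected. Their appendix defines risk aversion for discounted reinforcement learning and suggests that this mechanism also operates there.

Suppose we give the same two arms to a forward-looking learner. Q-learning scores an arm by averaging its rewards, after adding to each reward $\gamma$ times the best current score. At $\gamma=0$ this is ε-Greedy. Neither arm affects the future, and for every $\gamma$ both scores converge to the same correct value (Tsitsiklis, 1994). Does the learner's patience matter for its attitude to risk?

It does. When the risky arm has the best score, that score enters its own updates, so good luck compounds. When it has the worse score, the safe arm's score enters instead, so bad luck does not compound. This force works against undersampling, and the two are evenly matched at $\gamma=1/2$.

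We prove three results, for arbitrary lotteries of finite variance and initial values that are not pessimistic.

1. For $\gamma<1/2$, Q-learning is fully risk-averse under every vanishing, non-summable exploration rate.

2. For $\gamma=1/2$, the share of the risky arm converges in law to a zero-one variable whose mean follows an arcsine law. At exploration rate $t^{-1/2}$ the two arms are equally likely to dominate. If exploration decays slowly enough, the learner chooses the *risky* arm with probability tending to one.

3. For $\gamma>1/2$, the risky share converges almost surely to a positive limit. With unbiased initial values and little exploration, this limit is close to one. The premium that the safe arm must then pay to win half of the first $t$ choices is of order $t^{-(1-\gamma)}$, much larger than the sampling error $t^{-1/2}$.

Haupt and Narayanan report finding no risk-affine algorithm among the classical ones they tried. These results show that Q-learning can be one.

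Section 2 gives the model and the estimates common to all proofs. Section 3 treats $\gamma<1/2$, and Section 4 treats $\gamma\ge1/2$. Section 5 discusses related work, and Section 6 states what remains open. Appendix A proves one technical bound.

## 2 Model and Definitions

There are two arms. The non-risky arm $n$ pays $c+b$. The $k$-th pull of the risky arm $r$ pays $c+X_k$, where the $X_k$ are i.i.d. with law $F$, mean 0 and variance $\sigma^2\in(0,\infty)$. The case $b=0$ is a *risky choice*. We allow $b\ge0$ in this section, Section 4.3 and Appendix A, and set $b=0$ elsewhere. Write $a_t$ and $x_t$ for the arm and reward of period $t$, and $N_a(t)$ for the number of pulls of $a$ up to $t$.

**Example 1 (Q-learning; Watkins and Dayan, 1992).** Fix $\gamma\in(0,1)$ and $q\ge0$. Start from $Q_n(0)=Q_r(0)=c/(1-\gamma)+q$, and let $V(t)=\max_aQ_a(t)$. In period $t$, an independent coin $I_t$ shows $n$ or $r$ with probability $\varepsilon_t/2$ each, and the learner *explores* the arm shown. With the remaining probability it *exploits* an arm maximizing $Q_a(t-1)$, breaking ties at random. Only the chosen arm $a=a_t$ is updated:
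$$Q_a(t)=Q_a(t-1)+\frac{x_t+\gamma V(t-1)-Q_a(t-1)}{N_a(t)}.\tag{1}$$

Subtracting $c/(1-\gamma)$ from both scores, we take $c=0$. Then $Q_n\ge0$ and $V\ge0$ at all times. An arm is *ahead* if its score is strictly larger than the other's.

We always assume
$$\varepsilon_t\to0,\qquad m_t:=\varepsilon_1+\dots+\varepsilon_t\to\infty.\tag{2}$$
The exploration counts $E_a(t)=|\{s\le t:I_s=a\}|$ then satisfy $E_a(t)\sim m_t/2=o(t)$ almost surely. In Section 4 we also assume
$$\varepsilon_t(\log t)^j\to0\quad\text{for every }j.\tag{3}$$
Both conditions hold for $\varepsilon_t=t^{-\alpha}$ with $0<\alpha\le1$, and for $\varepsilon_t=\exp(-\sqrt{\log t})$.

**Definition 1.** Following Haupt and Narayanan, the learner is *risk-averse* on a risky choice if $\lim_t\mathbb P[a_t=n]>1/2$, and *fully* so if the limit is 1. We call it *risk-affine* if $\liminf_t\mathbb P[a_t=r]>1/2$, and *fully* so if $\mathbb P[a_t=r]\to1$. The *risky share* is $N_r(t)/t$.

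### 2.1 Normalized Scores

Let $d_0=1$ and
$$d_k=\prod_{j=1}^k\frac{j-1+\gamma}{j}\sim\frac{k^{\gamma-1}}{\Gamma(\gamma)},\qquad w_k=\frac1{kd_k}\sim\Gamma(\gamma)k^{-\gamma}.$$
Both sequences decrease, and $1/d_k-1/d_{k-1}=(1-\gamma)w_k$. Put
$$S_k=\sum_{j\le k}X_j,\qquad W_k=\sum_{j\le k}w_jX_j,\qquad \widehat W_k=W_k-\min_{0\le j\le k}W_j.$$
Let $T_k$ be the time of the $k$-th risky pull, with $T_0=0$, and let $R_k=Q_r(T_k)$.

The *normalized score* is $M_a(t)=Q_a(t)/d_{N_a(t)}$. By (1), the $k$-th pull of $a$ adds $w_k\big(x_t+\gamma(V(t-1)-Q_a(t-1))\big)$ to $M_a$. We split $V-Q_a=Q_a^-+(V-Q_a^+)$ and define
$$\Pi_k=\gamma\sum_{j\le k}w_jR_{j-1}^-,\qquad A_a(t)=\gamma\sum_{s\le t:\,a_s=a}w_{N_a(s)}\big(V(s-1)-Q_a(s-1)^+\big).$$
We call $A=A_n+A_r$ the *spillover*. These processes are nondecreasing, and they increase only when an arm that is behind is explored. We have
$$M_n(t)=q+A_n(t)+b\sum_{k\le N_n(t)}w_k,\qquad M_r(t)=q+W_{N_r(t)}+\Pi_{N_r(t)}+A_r(t).\tag{4}$$

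The first claim says that $M_r$ is essentially $W$ reflected at zero.

**Claim 1.** *With $k=N_r(t)$ and $w_0S_0:=0$,*
$$\max_{0\le j\le k}(w_jS_j+W_k-W_j)\le M_r(t)\le q+\widehat W_k+A_r(t).$$

*Proof.* For $j\ge1$, $R_j$ is the average of the targets $X_i+\gamma V(T_i-1)$, $i\le j$. So $R_j\ge S_j/j$, that is, $R_j/d_j\ge w_jS_j$. The lower bound now follows from (4).

For the upper bound, let $j<k$ be the last index with $R_j<0$. If there is none, then $\Pi_k=0$ and (4) suffices. Otherwise $w_{j+1}d_j=1/(j+\gamma)$ gives $R_j/d_j+\gamma w_{j+1}R_j^-\le0$. Hence $M_r(t)\le W_k-W_j+A_r(t)$. □

Define
$$Z(t)=q+2\max_{k\le t}|W_k|+\frac{b}{(1-\gamma)d_t},\qquad H(t)=Z(t)+A(t).$$
By (4) and Claim 1, $M_a(s)\le H(t)$ for both arms and all $s\le t$. Also let $D_t=d_{\lceil(t-1-E_r(t))^+/2\rceil}$.

**Claim 2.** *Let $\ell\le t$ be the last time with $Q_r(\ell)\ge Q_n(\ell)$. Then*
$$Q_n(t)\le\max\Big\{Q_r(\ell),\frac b{1-\gamma}\Big\},\qquad N_r(\ell)\ge N_r(t)-1-E_r(t),\qquad Q_n(t)\le H(t)D_t.$$

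*Proof.* We have $V(\ell)=Q_r(\ell)$, and $V(s)=Q_n(s)$ for $\ell<s\le t$. The safe arm's target $b+\gamma V$ is at most $\max\{V,b/(1-\gamma)\}$, so the first inequality follows by induction. In periods $\ell+2,\dots,t$ the risky arm is pulled only by exploration, which gives the second. Finally, $Q_n(t)\le H(t)\min\{d_{N_n(t)},d_{N_r(\ell)}\}$, and the two indices sum to at least $t-1-E_r(t)$. □

Let $\bar\varepsilon_j=\max\{\varepsilon_s:2^j\le s<2^{j+1}\}$. Appendix A proves the following bound.

**Claim 3.** *There are random variables $\xi_s\ge0$ with $A(s)-A(s-1)\le\xi_sH(s-1)$, whose block sums $\Xi_j=\sum_{2^j\le s<2^{j+1}}\xi_s$ satisfy*
$$\mathbb E\,\Xi_j\le C_\gamma\bar\varepsilon_j^{\,1-\gamma},\qquad \Xi_j\to0\ \text{ a.s.}$$
*The constant depends only on $\gamma$.*

Setting $Z(-1)=0$ and $\Xi=\sum_j\Xi_j$, induction on $t$ gives
$$H(t)\le\sum_{s=0}^t\big(Z(s)-Z(s-1)\big)\exp\Big(\sum_{s<u\le t}\xi_u\Big)\le e^{\Xi}Z(t).\tag{5}$$

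## 3 Risk Aversion of Impatient Q-Learning

**Theorem 1.** *Let $0<\gamma<1/2$ and assume (2). Q-learning is fully risk-averse on every risky choice.*

The idea is that the risky arm moves quickly while its score is positive, and needs one exploration for each step while its score is negative. By time $t$ it has used up its supply of explorations, so it is stopped at a negative score. The bound $\gamma<1/2$ ensures that compounding cannot keep the score positive forever.

*Proof.* Fix $\kappa\in(\gamma,1/2)$. Let $\tau_i$ be the time of the $i$-th exploration of $r$, and let $U_i=Q_n(\tau_i-1)$. We first show that the safe score is negligible on the risky arm's scale.

**Claim 4.** $\sum_{i\le k}i^{-\kappa}U_i=o_{\mathbb P}(k^{1/2-\kappa})$. *In particular,* $\sum_{i\le k}U_i=o_{\mathbb P}(\sqrt k)$.

*Proof.* Fix $0<\delta<1/2-\gamma$. Since $\Xi_j\to0$ and $E_r(t)=o(t)$, there is an a.s. finite $\Lambda$ such that, for all $s\le t$,
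$$\exp\Big(\sum_{s<u\le t}\xi_u\Big)\le\Lambda\Big(\frac{t+1}{s+1}\Big)^\delta,\qquad D_{t}\le\Lambda (t+1)^{\gamma-1}.$$
Claim 2 and (5) give $U_i\le\Lambda^2\tau_i^{\gamma-1}\bar Z(\tau_i)$, where
$$\bar Z(t)=\sum_{s<t}\big(Z(s)-Z(s-1)\big)\Big(\frac t{s+1}\Big)^\delta.$$
Doob's inequality gives $\mathbb EZ(s)\le C(s+1)^{1/2-\gamma}$. Grouping $s$ dyadically yields $\mathbb E\bar Z(t)\le Ct^{1/2-\gamma}$. The process $\bar Z$ depends only on $(X_k)$, so it is independent of $(\tau_i)$. Hence
$$\mathbb E\big[\tau_i^{\gamma-1}\bar Z(\tau_i)\big]\le C\,\mathbb E\tau_i^{-1/2}=o(i^{-1/2}),$$
because $i/\tau_i\le1$ and $i/\tau_i\to0$ a.s. Summing against $i^{-\kappa}$ proves the claim. □

Let $y_m(u)=\sqrt m\,u\,R_{\lfloor mu\rfloor}$, and let $B$ be a standard Brownian motion.

**Claim 5.** *As $m\to\infty$, $y_m$ converges in law, uniformly on compact intervals, to the solution of*
$$y(u)=\sigma B(u)+\gamma\int_0^u\frac{y(v)^+}{v}\,dv.$$
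*The solution is unique among locally bounded functions that are $O(u^\kappa)$ at zero.*

*Proof.* Fix $K$ and use the norm $\|f\|=\sup_{0<u\le K}u^{-\kappa}|f(u)|$. The map $y\mapsto\gamma\int_0^\cdot y(v)^+dv/v$ has Lipschitz constant $\gamma/\kappa<1$. So $y=f+\gamma\int_0^\cdot y(v)^+dv/v$ has a unique solution $\Phi(f)$, and $\Phi$ is Lipschitz.

Put $e_j=V(T_j-1)-R_{j-1}^+\ge0$. By (1),
$$kR_k=S_k+\gamma\sum_{0\le j<k}R_j^++\gamma\sum_{j\le k}e_j.$$
Therefore $y_m=\Phi(f_m)$, where, with $k=\lfloor mu\rfloor$,
$$\sqrt m\,f_m(u)=S_k+\gamma\sum_{j\le k}e_j+(mu-k)(R_k-\gamma R_k^+).$$

If $e_j>0$, then $T_j=\tau_i$ for some $i\le j$, and $e_j\le U_i$. The second term thus contributes at most $m^{\kappa-1/2}\sum_{i\le Km}i^{-\kappa}U_i=o_{\mathbb P}(1)$ to the norm.

The third term contributes at most $m^{\kappa-1/2}\sup_k|R_k|$. This supremum is a.s. finite. Indeed $R_k\ge S_k/k$, and by induction $V\le\max\{q,(1-\gamma)^{-1}\sup_k|S_k|/k\}$.

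By Donsker's theorem, we may couple $m^{-1/2}S_{\lfloor m\cdot\rfloor}$ to converge uniformly to $\sigma B$. For both processes, Doob's inequality on dyadic intervals bounds the expected weighted supremum over $(0,\delta]$ by $C\delta^{1/2-\kappa}$. So the convergence holds in probability in $\|\cdot\|$. Now apply $\Phi$. □

Let $G(u)$ and $G_m(u)$ be the Lebesgue measure of the times in $[0,u]$ at which $y$ and $y_m$, respectively, are negative.

**Claim 6.** *Almost surely, the zero set of $y$ is Lebesgue null, $G(\infty)=\infty$, and $y(\theta_1)<0$, where $\theta_x=\inf\{u:G(u)>x\}$.*

*Proof.* The process $y$ is a continuous semimartingale with quadratic variation $\sigma^2u$. The first statement follows from the occupation times formula.

By uniqueness, $y$ inherits Brownian scaling. The law of $G(\infty)$ is therefore invariant under dilations, so $G(\infty)\in\{0,\infty\}$ a.s. If $G(\infty)=0$, then $y\ge0$, and
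$$u^{-\gamma}y(u)=y(1)+\sigma\int_1^uv^{-\gamma}\,dB(v)\ge0\qquad\text{for all }u\ge1.$$
This has probability zero because $\int_1^\infty v^{-2\gamma}dv=\infty$.

Finally, $\int1\{y(\theta_x)\ge0\}\,dx=\int1\{y\ge0\}\,dG=0$. By scaling, $\mathbb P[y(\theta_x)\ge0]$ does not depend on $x>0$. By Fubini's theorem it is zero. □

In particular, $(y_m,G_m)$ converges in law to $(y,G)$. From now on take $m=\lceil m_t/2\rceil$ and $u_t=N_r(t)/m$.

**Claim 7.** *The variables $u_t$ are tight, and $G_m(u_t)\to1$ in probability.*

*Proof.* Every pull of $r$ at a negative score is an exploration. Hence
$$mG_m(u_t)=E_r(t)-\big|\{i\le E_r(t):Q_r(\tau_i-1)\ge0\}\big|.$$
Since $E_r(t)/m\to1$, we get $\limsup_t\mathbb P[u_t>K]\le\mathbb P[G(K)\le2]$. This proves tightness. On $\{u_t\le K\}$, each subtracted index is of one of three kinds.

- *$Q_r(\tau_i-1)>U_i$.* When $r$ is ahead, the probability of exploring it in period $s$ is at most $\varepsilon_s$ times the probability of pulling it. For any $s_0$, the expected number of such indices is thus at most $s_0+(Km+1)\sup_{s>s_0}\varepsilon_s$. So it is $o(m)$.
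- *$U_i>\delta/\sqrt m$.* There are at most $\delta^{-1}\sqrt m\sum_{i\le Km}U_i=o_{\mathbb P}(m)$ of these, by Claim 4.
- *$0\le Q_r(\tau_i-1)\le\delta/\sqrt m$.* There are at most $m\,\mathrm{Leb}\{v\le K:|y_m(v)|\le\delta K\}$ of these.

Let $t\to\infty$ and then $\delta\to0$, using that the zero set of $y$ is null. □

Any subsequential limit $(y,G,u)$ of $(y_m,G_m,u_t)$ has $G(u)=1$. Since $y(\theta_1)<0$, the function $G$ is strictly increasing near $\theta_1$, so $u=\theta_1$. Hence $y_m(u_t)$ converges in law to the negative variable $y(\theta_1)$. It has the sign of $Q_r(t)$, so $\mathbb P[Q_r(t)<0\le Q_n(t)]\to1$. As $\varepsilon_t\to0$, the theorem follows. □

## 4 Risk Attitudes of Patient Q-Learning

Throughout this section, $\gamma\ge1/2$ and (2) and (3) hold. By Claim 3, $\sum_j(j+1)^2\Xi_j$ has finite mean. For $b=0$, Doob's inequality gives $\mathbb EZ(2^j)^2\le C(j+1)$, so $Z(2^j)=O(j^2)$ a.s. by the Borel–Cantelli lemma. Thus (5) shows that the total spillover is finite:
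$$A(\infty)\le e^\Xi\sum_j\Xi_jZ(2^{j+1})<\infty\quad\text{a.s.}\tag{6}$$
In particular, $M_n(t)$ increases to a finite limit $M_n^\infty$.

### 4.1 The Critical Discount Factor

**Theorem 2.** *Let $\gamma=1/2$, and suppose that $\log m_t/\log t\to\beta\in[0,1]$. Put*
$$p=\frac2\pi\arcsin\sqrt\beta.$$
*On every risky choice:*

*(i) The risky share converges in law to a Bernoulli variable with mean $p$.*

*(ii) $\liminf_t\mathbb P[a_t=r]=p$, and $\mathbb P[a_t=r]\to p$ outside a set of periods of density zero.*

For $\varepsilon_t=t^{-\alpha}$ we have $\beta=1-\alpha$, so the learner is risk-affine exactly when $\alpha<1/2$. For $\varepsilon_t=\exp(-\sqrt{\log t})$ we have $\beta=1$, and it is fully risk-affine.

The intuition is that the normalized risky score after $t^x$ pulls is a reflected Brownian motion in $x$. Exploration supplies about $t^\beta$ pulls. To get from there to about $t$ pulls, this Brownian motion must avoid zero on $[\beta,1]$.

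*Proof.* Write $L=\log t$. Here $w_k^2\sim\pi/k$. The weights are bounded, so the Lindeberg condition holds. By the functional central limit theorem, $W_{\lfloor t^x\rfloor}/(\sigma\sqrt{\pi L})$ converges in law to $B(x)$, uniformly on $[0,1]$. The law of the iterated logarithm gives $w_jS_j=O(\sqrt{\log\log j})$. With Claim 1 and (6), this yields
$$\max_{k\le t}\big|R_k/d_k-\widehat W_k\big|=O(\sqrt{\log L})\quad\text{a.s.}\tag{7}$$

For small $\delta>0$ define
$$\mathcal G_t=\big\{R_k/d_k\ge\delta\sqrt L\ \text{ for all }t^{\beta-\delta}\le k\le t\big\},$$
$$\mathcal B_t=\Big\{\min_{k\le t^{1-\delta}}W_k<\min_{k\le t^{\beta+\delta}}W_k-\delta\sqrt L\Big\}.$$
We take $\mathcal G_t$ empty if $\beta=0$, and $\mathcal B_t$ empty if $\beta=1$. By Lévy's arcsine law, $B$ attains its minimum over $[0,1]$ before time $\beta$ with probability $p$. Therefore
$$\liminf_{\delta\to0}\liminf_t\mathbb P[\mathcal G_t]\ge p,\qquad\liminf_{\delta\to0}\liminf_t\mathbb P[\mathcal B_t]\ge1-p.\tag{8}$$

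**Claim 8.** *Almost surely, for all large $t$, $\mathcal B_t$ implies $N_r(t)<t^{1-\delta}$.*

*Proof.* By (4), (6) and (7), $\Pi_k=-\min_{j\le k}W_j+O(\sqrt{\log L})$ uniformly in $k\le t$. On $\mathcal B_t$, the process $\Pi$ therefore grows by at least $\delta\sqrt L/2$ between the indices $t^{\beta+\delta}$ and $t^{1-\delta}$. Each of its increments in that range is at most
$$w_j|S_{j-1}|/(j-1)=O\big(t^{-\beta-\delta}\sqrt{\log L}\big).$$
Each nonzero increment requires an exploration. If $N_r(t)\ge t^{1-\delta}$, there are at most $E_r(t)=t^{\beta+o(1)}$ of them, and their sum tends to zero. This is a contradiction. □

**Claim 9.** *On $\mathcal G_t$, $N_n(t)=O_{\mathbb P}(t/L)$.*

*Proof.* For large $t$ we have $E_r(\lfloor t^{1-\delta/2}\rfloor)\ge t^{\beta-\delta}$. Hence $Q_r(s)\ge\delta\sqrt L\,d_t$ for $t^{1-\delta/2}\le s\le t$. If $Q_n(s)\ge Q_r(s)$ at such a time, then $M_n^\infty d_{N_n(s)}\ge\delta\sqrt L\,d_t$. This means $N_n(s)\le C(M_n^\infty)^2t/(\delta^2L)$. Consequently
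$$N_n(t)\le t^{1-\delta/2}+2+\frac{C(M_n^\infty)^2t}{\delta^2L}+E_n(t),$$
and $E_n(t)=o(t/L)$ by (3). □

Claims 8 and 9 and (8) prove (i). With $\mathcal C_t=\{N_r(t)>t/2\}$, part (i) gives $\mathbb P[\mathcal C_t]\to p$ and
$$\sum_{s\le t}\big|\mathbb P[a_s=r]-\mathbb P[\mathcal C_t]\big|\le\mathbb E\big|N_r(t)-t1_{\mathcal C_t}\big|=o(t).$$
This proves convergence outside a set of density zero. The bound $\liminf_t\mathbb P[a_t=r]\ge p$ follows from (8) and the next claim.

**Claim 10.** $\mathbb P[\mathcal G_t,\ Q_n(t)\ge Q_r(t)]\to0$.

*Proof.* All estimates below hold in probability on $\mathcal G_t$. Put
$$\Delta=\lfloor t/L\rfloor,\quad s=t-\Delta,\quad k_0=N_r(s),\quad k_1=N_r(t),\quad v=R_{k_0}.$$
Then $k_0=t-O(\Delta)$ by Claim 9, and $E_a(t)=o(\Delta)$ by (3). By (7) and the continuity of the Brownian limit, $v=O(\Delta^{-1/2})$ and $R_k=v(1+o(1))$ uniformly for $t-t/\sqrt L\le k\le t$. Claim 2 then gives
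$$Q_n(u)\le v(1+o(1)),\qquad V(u)=v(1+o(1))\qquad\text{uniformly for }s\le u\le t.$$

First we bound the number of safe pulls in this window. Suppose $Q_n(u)\ge Q_r(u)$ for some $u\in[s,t]$. Then $M_n^\infty>0$ and $Q_n(u)\ge(1-o(1))Q_n(s)$. Since $M_n(u)/M_n(s)\to1$, we get $d_{N_n(u)}\ge(1-o(1))d_{N_n(s)}$. Hence $N_n(u)-N_n(s)=o(N_n(s))=o(\Delta)$. After the last such $u$, or in the whole window if there is none, there are at most $1+E_n(t)$ safe pulls. Therefore $k_1-k_0=\Delta-o(\Delta)$.

Next, (1) gives $k(R_k-v)=S_k-S_{k_0}-(k-k_0)v(\tfrac12+o(1))$ for $k_0\le k\le k_1$. Thus, uniformly in this range,
$$\frac{t(R_k-v)}{\sqrt\Delta}=\frac{S_k-S_{k_0}}{\sqrt\Delta}-\mu\,\frac{k-k_0}\Delta+o(1),\qquad\mu=\frac{v\sqrt\Delta}2=O(1).\tag{9}$$
The history up to $s$ determines $\mu$, and the draws $X_{k_0+1},X_{k_0+2},\dots$ are i.i.d. and independent of that history. So any subsequential limit of (9) is a Brownian motion on $[0,1]$ with an independent linear drift.

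Now suppose $Q_n(t)\ge Q_r(t)$. Then $Q_n(t)>0.9v$, while all targets of the safe arm in the window are below $0.6v$. It follows that $Q_n(u)\ge Q_n(t)\ge R_{k_1}$ throughout the window. Exploiting $r$ requires $Q_r\ge Q_n$. Hence $R_k\ge R_{k_1}$ for all but at most $E_r(t)=o(\Delta)$ indices $k\in[k_0,k_1]$. In the limit, this forces the Brownian motion with drift to attain its minimum at time 1, which has probability zero. □

This completes the proof of the theorem. □

### 4.2 Above the Critical Discount Factor

**Theorem 3.** *Let $\gamma>1/2$ and $\lambda=1/(1-\gamma)$.*

*(i) Almost surely, both normalized scores converge to limits in $(0,\infty)$, and*
$$\frac{N_r(t)}t\longrightarrow\rho=\frac{(M_r^\infty)^\lambda}{(M_r^\infty)^\lambda+(M_n^\infty)^\lambda}.$$

*(ii) For every fixed $F$, $\rho\to1$ in probability as $q+\sum_j\bar\varepsilon_j^{\,1-\gamma}\to0$.*

*(iii) For every fixed exploration rate and every $q\ge0$, there are symmetric three-point lotteries for which $\mathbb E\rho$ is arbitrarily close to 1.*

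By (i), full risk aversion fails on every risky choice. Part (ii) covers, for example, $q=0$ and $\varepsilon_t=\eta t^{-1/2}$ as $\eta\to0$. By (iii), no admissible exploration rate and no amount of initial optimism makes the learner risk-averse on all risky choices.

The reason is that $W$ now converges, so good luck can compound forever. The risky arm gets a new attempt after each failure, and one attempt eventually succeeds.

*Proof.* Since $\sum w_k^2<\infty$, $W_k$ converges a.s. to a limit $W_\infty$, and $w_kS_k\to0$ by Kronecker's lemma. By Claim 1 and (6), $M_r$ is bounded above. The increasing process $\Pi$ in (4) is therefore bounded, and $M_r$ converges. Claim 1 also gives
$$M_r^\infty\ge Y:=\sup_{k\ge1}Y_k,\qquad Y_k=w_kS_k+W_\infty-W_k=\sum_{j\ge1}w_{\max(j,k)}X_j.$$

**Claim 11.** $Y>0$ *almost surely.*

*Proof.* The standard deviation $s_k$ of $Y_k$ is of order $k^{1/2-\gamma}$, and its largest weight is $w_k=o(s_k)$. By Lindeberg's theorem, $Y_k/s_k$ is asymptotically standard normal. So $\{\limsup_kY_k/s_k\ge1\}$ has positive probability. It is a tail event, because $w_k/s_k\to0$. By Kolmogorov's zero-one law it has probability one. □

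*(i)* By Claim 11, $V(t)>0$ eventually. The next safe pull makes $M_n$ positive, so $M_n^\infty>0$. Whenever $n$ is exploited, we have $M_nd_{N_n}\ge M_rd_{N_r}$, and hence $N_n\le\big((M_n^\infty/M_r^\infty)^\lambda+o(1)\big)N_r$. Apply this at the last exploitation of $n$ up to time $t$, and add the $o(t)$ explorations. This gives
$$N_n(t)\le(M_n^\infty/M_r^\infty)^\lambda N_r(t)+o(t).$$
The bound is trivial if $n$ is exploited only finitely often. The same bound holds with the arms exchanged, and together they give the limit.

*(ii)* By (4) and (5),
$$M_n^\infty\le q+(e^\Xi-1)\big(q+2\sup_k|W_k|\big).$$
This tends to zero in probability by Claim 3. On the other hand, $M_r^\infty\ge Y>0$, and the law of $Y$ depends only on $F$ and $\gamma$.

*(iii)* Let $X_k$ equal $\pm1/h$ with probability $h/2$ each, and 0 otherwise. We let $h\to0$. Let $k_h$ be the index of the first nonzero draw. For $\theta>0$, we have $\mathbb P[k_h\le\theta/h]\le\theta$, and the variance of $\sum_{k>\theta/h}w_kX_k$ is at most $C\theta^{1-2\gamma}h^{2\gamma-2}$. By Doob's inequality, $h^{1-\gamma}\sup_k|W_k|$ is tight. Since $Z(s)=q$ for $s<k_h$, (5) gives
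$$M_n^\infty\le qe^\Xi+2\sup_k|W_k|\Big(\exp\Big(\sum_{u>k_h}\xi_u\Big)-1\Big).$$
The bound in Claim 3 is uniform in $F$, and $k_h\to\infty$ in probability. So $h^{1-\gamma}M_n^\infty\to0$ in probability.

Let $P$ be a rate-one compound Poisson process with symmetric jumps $\pm1$. The variables $h^{1-\gamma}Y_{\lceil i/h\rceil}$, $i=1,2,\dots$, converge in finite-dimensional distributions to
$$Y_i'=\Gamma(\gamma)\int_0^\infty\max(i,v)^{-\gamma}\,dP(v).$$
This follows from Poisson convergence on bounded intervals, with the variance bound above controlling the tails. The proof of Claim 11 applies to $(Y_i')$, using the independent increments of $P$ over unit intervals. So $\sup_iY_i'>0$ a.s. Consequently
$$\lim_{x\downarrow0}\liminf_{h\to0}\mathbb P[h^{1-\gamma}M_r^\infty>x]=1.$$
Thus $M_n^\infty/M_r^\infty\to0$ in probability, and (i) gives $\mathbb E\rho\to1$. □

### 4.3 Certainty Equivalents

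Now let the safe arm pay a premium $b>0$, so that it is strictly better. We measure indifference at horizon $t$ by the expected share, $\mathbb EN_r(t)=t/2$.

**Proposition 1.** *Let $\gamma>1/2$ and fix $F$.*

*(i) For each $\delta>0$ there is $\eta>0$ with the following property. If $q+\sum_j\bar\varepsilon_j^{\,1-\gamma}\le\eta$, then $\mathbb EN_r(t)\ge(1-\delta)t$ for all large $t$ and all $0\le b\le\eta t^{\gamma-1}$.*

*(ii) If $t\to\infty$ and $bt^{1-\gamma}\to\infty$, then $N_r(t)/t\to0$ in probability.*

In the setting of (i) with $\delta<1/2$, any premium that makes the learner indifferent is therefore of order $t^{-(1-\gamma)}$. For $\gamma=0.9$ this is $t^{-1/10}$.

*Proof.* *(i)* The lower bound in Claim 1 does not involve $b$, and $N_r\ge E_r$. So there is an a.s. finite time $s_0$, not depending on $b$, after which $M_r\ge Y/2$. Up to time $t$, (4) and (5) give
$$M_n\le\bar M:=q+\frac b{(1-\gamma)d_t}+(e^\Xi-1)Z(t).$$
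Exploiting $n$ between $s_0$ and $t$ requires $\bar Md_{N_n}\ge Yd_t/2$. Hence
$$N_n(t)\le s_0+2+E_n(t)+C(\bar M/Y)^\lambda t.$$
By Claim 3, $\bar M\to0$ in probability as $\eta\to0$, uniformly over $t$ and the admissible parameters. Choose $\eta$ small and then $t$ large.

*(ii)* By Claim 3, uniformly in $b$, $\Xi$ is tight and $\mathbb E\sum_{s\le t}\xi_ss^{1-\gamma}=o(t^{1-\gamma})$. Therefore
$$A(t)\le e^\Xi\sum_{s\le t}\xi_sZ(s)=O_{\mathbb P}(1)+o_{\mathbb P}(bt^{1-\gamma}).$$
Fix $\delta>0$. By Claim 1, $Q_r(s)\le o_{\mathbb P}(b)$ uniformly over all $s\le t$ with $N_r(s)\ge\delta t$. But $Q_n\ge b$ after the first safe pull, which occurs before time $\delta t$ with probability tending to one. Thus $N_r(t)\le\delta t+1+E_r(t)$ with probability tending to one. □

## 5 Related Work

**Emergent risk attitudes.** That undersampling produces risk aversion is the hot stove effect of March (1996), Denrell and March (2001) and Denrell (2007). The closest work is Haupt and Narayanan (2022), from whom we take the risky choice, the definition of risk aversion and the idea of a certainty equivalent for an algorithm. Their later version (2024) covers symmetric continuous lotteries, proposes two risk-neutral corrections, and observes risk affinity in simulations of an importance-weighted variant. None of these algorithms uses a continuation value. Kalvit and Zeevi (2021) study how UCB and Thompson sampling divide their pulls among tied arms.

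**Bias and speed of Q-learning.** The upward bias caused by the maximum in (1) is well known (Thrun and Schwartz, 1993; van Hasselt, 2010). Zhang and Xie (2026) characterize the steady-state bias for constant step sizes when optimal actions are tied. Slow convergence under step size $1/N$ was quantified by Szepesvári (1997) and Even-Dar and Mansour (2003). Devraj and Meyn (2017, 2020) identify $\gamma=1/2$ as the point where the usual convergence rate is lost. So the threshold is known for the *estimation error*. Our results concern *choices*, where the bias competes with a sampling imbalance that grows without bound. To our knowledge, the change in risk attitude and the limit laws for the shares are new.

**Asynchronous updating.** If both arms are updated in every period, the continuation term cancels from the difference of the scores, as in the one-state example of Wang (2026). Our effect requires that only the chosen arm is updated. Asker et al. (2021) and Banchio and Mantegazza (2022) show that this distinction also matters for collusion among learning algorithms.

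**Reinforced random walks.** Normalizing by $d_k$ is the martingale method used for the elephant random walk (Bercu, 2018). For that walk, the critical time scale $t^x$ appears in Baur and Bertoin (2016), and a logarithmic arcsine law for its zeros appears in Fang (2024). In our setting the reinforcement is one-sided, the walk controls its own clock, and it interacts with a second score.

## 6 Conclusion and Discussion

In a problem with no intertemporal trade-off, the discount factor can move Q-learning from full risk aversion to full risk affinity. A recommendation system that switches from immediate to discounted engagement may therefore change which content it favors, even when recommendations have no lasting effect on users.

### 6.1 Scope of the Results

We treat one state, two arms and the step size $1/N$, which is the direct extension of sample averaging. The assumption $q\ge0$ is used throughout. It includes zero initial scores when mean rewards are zero or negative, but not when they are positive. For $\gamma>1/2$ we prove convergence of shares, and not of $\mathbb P[a_t=r]$. For $\gamma=1/2$ and $\beta<1$, we have not removed the exceptional set of periods in Theorem 2(ii).

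### 6.2 Avenues for Future Research

Under pessimistic initial values, only the risky arm has noise of its own to lift it out of pessimism, so risk aversion may fail even for small $\gamma$. For step sizes asymptotic to $h/N$, the normalization of Section 2.1 suggests a transition at $h(1-\gamma)=1/2$. With several states, good luck must travel around a cycle before it can compound. It is open how the threshold then depends on the transitions.

## A Proof of Claim 3

Constants here depend only on $\gamma$. The spillover can increase in period $s$ in two ways.

If $r$ is explored while behind, Claim 2 bounds the increase by
$$w_{N_r(s)}Q_n(s-1)\le w_{E_r(s)}D_{s-1}H(s-1).$$

Let $J_s$ indicate that $n$ is explored while behind. In that case the increase is at most $w_{N_n(s)}d_{N_r(s-1)}H(s-1)$. Since $N_n(s)+N_r(s-1)=s$, one of these counts is at least $s/2$. Hence
$$w_{N_n(s)}d_{N_r(s-1)}\le C\big(w_{E_n(s)}d_s+w_sd_{N_r(s-1)}\big).$$

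As $d_s\le D_{s-1}$, we may take
$$\xi_s=C\sum_{a\in\{n,r\}}1\{I_s=a\}\,w_{E_a(s)}D_{s-1}+CJ_sw_sd_{N_r(s-1)}.$$
Let $\chi_j$ be the number of explorations in $[2^j,2^{j+1})$. Since $D_t$ and $w_k$ are nonincreasing,
$$\Xi_j\le CD_{2^j-1}\,\chi_j^{1-\gamma}+C2^{-j\gamma}\sum_{2^j\le s<2^{j+1}}J_sd_{N_r(s-1)}.\tag{10}$$

*The expectation.* The count $E_r(t)$ is stochastically dominated by a Binomial$(t,1/2)$ variable, and $D_t\le1$. So Hoeffding's inequality gives $\mathbb ED_t\le C(t+1)^{\gamma-1}$. The variables $D_{2^j-1}$ and $\chi_j$ are independent, and $\mathbb E\chi_j^{1-\gamma}\le(2^j\bar\varepsilon_j)^{1-\gamma}$ by Jensen's inequality. The first term of (10) thus has mean at most $C\bar\varepsilon_j^{\,1-\gamma}$.

Let $\mathcal F_s$ be the history up to time $s$. An arm that is ahead is pulled with probability at least $1/2$, so
$$\mathbb E[J_s\mid\mathcal F_{s-1}]\le\varepsilon_s\,\mathbb P[a_s=r\mid\mathcal F_{s-1}].$$
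Each value of $N_r(s-1)$ precedes only one risky pull. The second term of (10) therefore has mean at most $C2^{-j\gamma}\bar\varepsilon_j\sum_{k<2^{j+1}}d_k\le C\bar\varepsilon_j$. This proves the bound on $\mathbb E\,\Xi_j$.

*Almost sure convergence.* Almost surely, $D_{2^j-1}=O(2^{-j(1-\gamma)})$ and $\chi_j=o(2^j)$. So the first term of (10) tends to zero.

For the second, let $g_k=\sum_sJ_s1\{N_r(s-1)=k\}$. Each period that starts with $r$ ahead either explores $n$ or pulls $r$, and a pull of $r$ ends the count $g_k$. Since $T_k\ge k$,
$$\mathbb P[g_k\ge i\mid\mathcal F_{T_k}]\le\Big(\tfrac12\sup_{s>k}\varepsilon_s\Big)^i.$$
Thus $g_k$, which is $\mathcal F_{T_{k+1}}$-measurable, has vanishing conditional mean and bounded conditional variance. The strong law for martingale differences gives $\sum_{k<K}g_k=o(K)$ a.s. Summing over dyadic blocks gives $\sum_{k<K}g_kd_k=o(K^\gamma)$. Taking $K=2^{j+1}$ shows that the second term of (10) also tends to zero. □
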